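# A sharp dimension threshold for generic quadratic convergence of the Levenberg–Marquardt method with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained Levenberg–Marquardt method of Kanzow, Yamashita and Fukushima converges quadratically near a solution of $F(x)=b$, $x\in X$, at which an error bound holds. We ask whether this assumption can be dropped for almost all right-hand sides $b$. The answer depends on the number $n$ of variables and the number $m$ of equations. If $n\le m+2$, $X$ is any closed convex set and $F$ is of class $C^3$, then, for almost every $b$, each run that accumulates at a solution converges quadratically. If $n\ge m+3$, no rate at all is valid for the local version of the method. For a fixed quadratic $F$ and any null sequence, we construct a convex body on which this version converges to a solution more slowly than the given sequence. This happens for every value of the method's parameter, for a set of right-hand sides of positive measure and for an open set of starting points. A variant of the example makes the globalized version only linearly convergent, provided that its acceptance parameter is at least $0.9999$.

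*Keywords:* Constrained equations; Levenberg–Marquardt method; Error bounds; Sard's theorem; Arbitrarily slow convergence

## 1. Introduction

This paper is concerned with the family of constrained systems

$$F(x)=b,\quad x\in X, \tag{1}$$

in which $b\in\mathbb R^m$ is a parameter. The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F$ is a smooth mapping from an open set containing $X$ into $\mathbb R^m$. We write $X^*(b)$ for the solution set.

Kanzow, Yamashita and Fukushima [10] proved that a constrained Levenberg–Marquardt method for (1) converges quadratically under a local error bound. Their theory allows both $n\ne m$ and an arbitrary convex set $X$. The error bound cannot simply be omitted, since degenerate solutions can attract Newton-type methods from large sets of starting points; see Fischer, Izmailov and Solodov [7]. One may hope, however, that this affects only exceptional right-hand sides, so that a small random change of $b$ restores quadratic convergence.

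For structured constraints the hope is justified. Without constraints it follows from Sard's theorem [14]. Corresponding results are known for sufficiently smooth inequality systems with perturbed right-hand sides [15] and for tame, in particular semialgebraic, data [9]. These results do not cover general convex sets.

We show that, in the generality of [10], the hope is justified exactly when $n\le m+2$.

- If $n\le m+2$ and $F$ is of class $C^3$, then for almost every $b$ the error bound holds at all solutions (Theorem 2.8).
- If $n\ge m+3$, the local method can converge to a solution arbitrarily slowly for a set of pairs $(b,x^0)$ of positive measure (Theorem 3.5). The mapping $F$ is quadratic, and one set $X$ serves for all values of the method's parameter.

The closest earlier results come from geometric measure theory. For $m=1$, the first statement is essentially contained in the Morse–Sard theorem for differences of convex functions on the plane, see Pavlica and Zajíček [11]. Critical values of distance functions show the same break between dimensions three and four [6,8]. Our proof works for all $m$. It adapts the density argument of Bates [1] to the normal bundle of $X$, and it yields a conclusion of the type introduced by Dubovitskii [4].

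In the other direction, Whitney [16] constructed $C^2$ functions on $\mathbb R^3$ with an interval of critical values. These readily give convex sets in $\mathbb R^4$ on which a constraint qualification fails somewhere for a whole interval of right-hand sides. That alone says nothing about the algorithm, because the offending solutions typically form a very small set (Theorem 2.7). The main task is to make the iterates find them from a fixed ball of starting points while $b$ varies.

Our feasible set is the closed convex hull of an infinite binary tree. At each fork, the regularization term sends the iterate to one side or the other according to the size of $b$. The method is thereby forced to locate $b$ by a kind of bisection. For other algorithms, counterexamples have been obtained by convex interpolation in [2] and from Whitney-type functions in [12].

Section 2 contains the positive results, Section 3 the example, and Section 4 some final remarks.

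Throughout, $\|\cdot\|$ is the Euclidean norm, $P_X$ is the projection onto $X$, and $N_X(x)$ is the normal cone. We write $|A|$ for Lebesgue measure and $\mathcal H^q$ for Hausdorff measure, so that $\mathcal H^0$ counts points. A convex body is a compact convex set with nonempty interior.

## 2. Quadratic convergence for almost all right-hand sides

Section 2.1 recalls the method. Section 2.2 estimates the size of the set of degenerate solutions, and Section 2.3 draws the consequences for the iterates.

### 2.1. Algorithms and assumptions

We use Algorithms 2.1 and 2.12 of [10] with exact Jacobians. Both stop if they hit a solution, and we count this as quadratic convergence.

**Algorithm 2.1** (Local version). Given $x^0\in X$ and $\mu>0$, put $\mu_k:=\mu\|F(x^k)-b\|^2$ and

$$x^{k+1}:=\operatorname*{argmin}_{x\in X}\ \|F(x^k)-b+F'(x^k)(x-x^k)\|^2+\mu_k\|x-x^k\|^2. \tag{2}$$

**Algorithm 2.2** (Globalized version). Fix also $\gamma\in(0,1)$. Accept the point (2) if its residual norm is at most $\gamma\|F(x^k)-b\|$. Otherwise take a projected gradient step for $\|F(\cdot)-b\|^2$ with the Armijo rule.

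The following statement is contained in Theorems 2.6, 2.7, 2.11 and 2.13 of [10].

**Proposition 2.3.** *Let $F$ be of class $C^2$, and let a sequence generated by Algorithm 2.1 or 2.2 have an accumulation point $x^*\in X^*(b)$. Suppose that, for some $c>0$,*

$$c\operatorname{dist}(x,X^*(b))\le\|F(x)-b\|\quad\text{for all }x\in X\text{ near }x^*. \tag{3}$$

*Then the sequence converges quadratically to $x^*$.*

We call $x\in X$ *singular* if $F'(x)^T\lambda\in N_X(x)$ for some $\lambda\neq0$. Let $S(b)$ be the set of singular solutions of (1).

**Lemma 2.4.** *If $F$ is of class $C^1$, then (3) holds at every $x^*\in X^*(b)\setminus S(b)$.*

**Proof.** The convex set $F'(x^*)(X-x^*)$ contains the origin and has no supporting hyperplane there. Hence $0\in\operatorname{int}F'(x^*)(X-x^*)$. By Robinson's stability theorem [13], this inclusion implies (3). □

### 2.2. Size of the set of singular solutions

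We first parametrize the singular points at which the Jacobian has full row rank. A dot denotes differentiation along a line segment.

**Lemma 2.5.** *Let $F$ be of class $C^2$ and $n\ge2$. The singular points with $\operatorname{rank}F'(x)=m$ are covered by countably many sets $\xi(K)$ of the following kind. The set $K$ is a compact subset of an open ball $V\subset\mathbb R^{n-1}$, and there are Lipschitz mappings*

$$\xi:V\to X,\quad G:=F\circ\xi,\quad\lambda:V\to\mathbb R^m,\quad e:V\to\mathbb R^n$$

*such that $e=0$ on $K$, one component of $\lambda$ is identically $1$, and*

$$\lambda^T\dot G=e^T\dot\xi\quad\text{almost everywhere on each segment in }V. \tag{4}$$

**Proof.** The set $\Sigma:=\{z\mid\operatorname{dist}(z,X)=1\}$ is the boundary of a convex set with nonempty interior. It is therefore covered by countably many Lipschitz charts $z(\cdot)$ defined on open balls of $\mathbb R^{n-1}$. For such a chart, put $\xi:=P_X\circ z$ and $v:=z-\xi$, so that $v\in N_X(\xi)$. On the open set where $H:=F'(\xi)$ has rank $m$, define the locally Lipschitz mappings

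$$\lambda:=(HH^T)^{-1}Hv,\qquad e:=H^T\lambda-v.$$

Let $x$ be singular with $\operatorname{rank}F'(x)=m$. Then the range of $F'(x)^T$ contains a unit vector $v_0\in N_X(x)$. We have $x+v_0\in\Sigma$ and $P_X(x+v_0)=x$. Hence $x=\xi(p)$ for a zero $p$ of $e$ in some chart.

Along a segment, the function $\tau'\mapsto v(\tau)^T\xi(\tau')$ is maximal at $\tau'=\tau$. Thus $v^T\dot\xi=0$ almost everywhere, and $\lambda^T\dot G=(v+e)^T\dot\xi=e^T\dot\xi$.

At a zero of $e$ we have $\lambda\ne0$, because $\|v\|=1$. Cover these zeros by countably many balls on which all the mappings are Lipschitz and one component of $\lambda$ stays away from zero. Dividing $\lambda$ and $e$ by this component preserves (4). Finally, exhaust the zero set in each ball by compact sets. □

The next lemma shows that $G$ maps small cubes near $K$ to very thin sets. We may assume $\lambda_m\equiv1$, and we write $G=(\tilde G,G_m)$. For a closed cube $Q\subset V$ of side $r$, let

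$$\omega(Q):=\frac1r\Big(\inf_{A\text{ affine}}\ \max_Q\|\tilde G-A\|+\max_Q\|e\|\Big).$$

If $m=1$, the first term is absent.

**Lemma 2.6.** *There is a constant $C$, independent of $Q$, such that $|G(Q)|\le Cr^{m+1}\omega(Q)$.*

**Proof.** Let $p_0,p_1\in Q$ satisfy $\tilde G(p_0)=\tilde G(p_1)$, and put $p_\tau:=(1-\tau)p_0+\tau p_1$. For affine $A$, the point $A(p_\tau)$ is a convex combination of $A(p_0)$ and $A(p_1)$. This gives

$$\|\tilde G(p_\tau)-\tilde G(p_0)\|\le2r\,\omega(Q).$$

By the product rule and (4),

$$G_m(p_1)-G_m(p_0)=\lambda(p_1)^T\big(G(p_1)-G(p_0)\big)=\int_0^1\Big[\dot\lambda^T\big(G(p_\tau)-G(p_0)\big)+e^T\dot\xi\Big]\,d\tau .$$

Here $\dot\lambda_m=0$, while $\dot\lambda$ and $\dot\xi$ are $O(r)$. The integral is therefore $O(r^2\omega(Q))$. This bounds the diameter of every section of the compact set $G(Q)$ parallel to the last axis. Since $\tilde G(Q)\subset\mathbb R^{m-1}$ has diameter $O(r)$, Fubini's theorem gives the claim. □

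Summing over cubes leads to the main result of this subsection.

**Theorem 2.7.** *Let $X$ be closed and convex, let $F$ be of class $C^{\max\{2,\,n-m+1\}}$, and put $q:=\max\{0,n-m-2\}$. Then $\mathcal H^q(S(b))=0$ for almost every $b\in\mathbb R^m$.*

**Proof.** By Sard's theorem [14], for almost every $b$ the Jacobian has rank $m$ at all solutions. The rest of the proof uses only $C^2$ smoothness. If $n<m+2$, we add free variables on which $F$ does not depend. This replaces $S(b)$ by its product with a Euclidean space, so we may assume $n=m+2+q$. Since $\xi$ is Lipschitz, it suffices to show that

$$\mathcal H^q(K\cap G^{-1}(b))=0\quad\text{for almost every }b \tag{5}$$

in each of the situations of Lemma 2.5.

Let $\mathcal Q_j$ consist of the closed dyadic cubes of side $2^{-j}$ that meet $K$. For large $j$ they lie in $V$. Let $\omega_j$ equal $\omega(Q)$ in the interior of each $Q\in\mathcal Q_j$, and zero elsewhere. These functions are uniformly bounded, because $\tilde G$ and $e$ are Lipschitz and $e$ has a zero in each cube.

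At a point outside $K$, the value of $\omega_j$ is eventually zero. A Lipschitz mapping is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set [5, Section 3.1]. So at almost every point of $K$, the mapping $\tilde G$ is differentiable and $e$ has derivative zero. At such a point $\omega_j\to0$. Dominated convergence gives $\int\omega_j\to0$.

Let $M_j(b)$ be the number of cubes $Q\in\mathcal Q_j$ with $b\in G(Q)$. Since $q+m+1=n-1$, Lemma 2.6 yields

$$\int_{\mathbb R^m}2^{-jq}M_j(b)\,db\le C\sum_{Q\in\mathcal Q_j}2^{-j(n-1)}\omega(Q)=C\int\omega_j\to0 .$$

By Fatou's lemma, $\liminf_j2^{-jq}M_j(b)=0$ for almost every $b$. The cubes counted by $M_j(b)$ cover $K\cap G^{-1}(b)$, and (5) follows. □

### 2.3. Convergence of iterates

For $n\le m+2$, Theorem 2.7 says that $S(b)$ is empty for almost every $b$. Together with Lemma 2.4 and Proposition 2.3, this proves our first main result.

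**Theorem 2.8.** *Let $n\le m+2$, let $X$ be closed and convex, and let $F$ be of class $C^3$ ($C^2$ suffices if $n\le m+1$). Then the following holds for almost every $b$. The error bound (3) is satisfied at every solution. For all starting points and parameters, a sequence generated by Algorithm 2.1 or 2.2 that accumulates at a solution converges to it quadratically.*

In higher dimensions, the same conclusion can be obtained by perturbing the linear part of $F$ as well. The proof is a dimension count of the kind used in [3].

**Proposition 2.9.** *Let $X$ be closed and convex and let $F$ be of class $C^2$. For almost every $(A,b)\in\mathbb R^{m\times n}\times\mathbb R^m$, the system $F(x)+Ax=b$, $x\in X$, has no singular solution.*

**Proof.** Let $x$ be a singular solution. We can scale its multiplier so that $\lambda_i=\pm1$ for some $i$. Put $v:=(F'(x)+A)^T\lambda\in N_X(x)$ and $p:=x+v$. Then $x=P_X(p)$ and $v=p-P_X(p)$. Hence $b$ and the $i$th row of $A$ are locally Lipschitz functions of $p$, the other components of $\lambda$, and the other rows of $A$. These are $mn+m-1$ variables, so the exceptional pairs lie in a union of $2m$ null sets. □

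## 3. Arbitrarily slow convergence

We now show that Theorem 2.8 fails whenever $n\ge m+3$. Most of the work concerns one equation in four variables,

$$f(y,t):=t-\tfrac12\|y\|^2=\beta,\qquad(y,t)\in X_0\subset\mathbb R^3\times\mathbb R .$$

Section 3.1 constructs $X_0$, and Section 3.2 analyses single steps. Section 3.3 treats the whole sequence for general $m$ and $n$, and Section 3.4 deals with the globalized method.

### 3.1. Construction of the feasible set

Let $d_0>0$ be a sufficiently small absolute constant. The constants in all $O(\cdot)$ terms of this section are absolute. For $l\ge0$, put

$$d_l:=(3/4)^ld_0,\qquad r_l:=1000\,d_l,\qquad a_l:=d_l^2/100 .$$

Note that $2(l+1)d_l^2\le3d_0^2$ for all $l$.

*The tree.* Let $\sigma$ range over the finite words in the signs $+$ and $-$. The length of $\sigma$ is always denoted by $l$. Let $\Pi$ be a cyclic permutation of the coordinates of $\mathbb R^3$. Starting from $c_\emptyset:=(1,1,1)^T$, $u_\emptyset:=(1,0,0)^T$ and $\beta_\emptyset:=0$, define

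$$c_{\sigma\pm}:=c_\sigma\pm r_lu_\sigma,\qquad u_{\sigma\pm}:=\pm\Pi u_\sigma,\qquad\beta_{\sigma\pm}:=\beta_\sigma\pm\tfrac7{16}a_l .$$

The segment $B_\sigma:=\{c_\sigma+su_\sigma\mid|s|\le r_l\}$ is called a *bar* of level $l$. Its endpoints are the centres of its *children* $B_{\sigma\pm}$, which are orthogonal to it. Two bars are *adjacent* if one is a child of the other. Let $T$ be the union of all bars. It lies within distance $4000d_0$ of $c_\emptyset$.

The bar $B_\sigma$ will be visited only for right-hand sides in $I_\sigma:=[\beta_\sigma-a_l,\beta_\sigma+a_l]$. The intervals of its children overlap:

$$I_{\sigma-}=[\beta_\sigma-a_l,\ \beta_\sigma+a_l/8],\qquad I_{\sigma+}=[\beta_\sigma-a_l/8,\ \beta_\sigma+a_l]. \tag{6}$$

*The nodes.* Let integers $K_l\ge0$ be given. They will control the speed of convergence, and none of the estimates depends on them. Divide $[0,r_l]$ into $1000$ pieces of length $d_l$. If $K_l\ge1$, cut the 500th piece into parts of lengths

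$$d_l/2,\ d_l/4,\ \dots,\ d_l/2^{K_l},\ d_l/2^{K_l},$$

and cut the 501st piece into the same lengths in reverse order. This gives nodes $0=s_0<s_1<\dots<s_J=r_l$ with $J=J_l:=1000+2K_l$. The lengths of neighbouring pieces differ by a factor of at most two.

Put $s_{-1}:=0$. Let $\chi_l$ be the even, continuous, piecewise linear function with $\chi_l(0)=0$ and slope $(s_{j-1}+s_j)/2$ on $[s_j,s_{j+1}]$. The function $D_l(s):=s^2/2-\chi_l(s)$ satisfies $0\le D_l'\le\frac32d_l$ almost everywhere on $[0,r_l]$, and

$$D_l(s_{j+1})-D_l(s_j)=\tfrac12(s_{j+1}-s_j)(s_{j+1}-s_{j-1}). \tag{7}$$

Hence $996\,d_l^2\le D_l(r_l)\le1000\,d_l^2$, and

$$h_l:=\sum_{i\ge l}D_i(r_i)\in[2276\,d_l^2,\ 2286\,d_l^2]. \tag{8}$$

*The forks.* Choose a sequence $\theta^0,\theta^1,\dots$ with $0<\theta^i\le i+1$ in which every positive rational number occurs infinitely often. If $\sigma$ begins with $i$ minus signs followed by a plus sign, put $\theta_\sigma:=\theta^i$. If $\sigma$ contains no plus sign, put $\theta_\sigma:=0$. Thus $\theta_\sigma\le l$. The fork at $c_\sigma$ is designed for values of $\mu$ close to $\theta_\sigma$. With $\bar d:=\frac43d_l$, define

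$$\alpha_\sigma:=-\theta_\sigma\,\bar d\,\frac{(h_l+\bar d^2)^2}{h_l+\bar d^2/2},\qquad\text{so that}\quad|\alpha_\sigma|\le3100\,\theta_\sigma d_l^3\le\frac{d_l}{400}. \tag{9}$$

Let $\pi_\sigma$ be the odd continuous function that has slope $\alpha_\sigma$ on $[0,d_l]$, is affine on $[d_l,2d_l]$, and equals $\frac7{16}a_l$ beyond $2d_l$. Then $|\pi_\sigma|\le\frac7{16}a_l$ and $|\pi_\sigma'|\le d_l/100$. Consequently $\phi_\sigma:=\chi_l+\pi_\sigma$ is convex. Its slope is $\alpha_\sigma$ on $[-d_l,d_l]$, at least $0.49d_l$ to the right of this interval, and at most $-0.49d_l$ to the left of it.

*The lift.* Define $g:T\to\mathbb R$ by

$$g(c_\sigma+su_\sigma):=\beta_\sigma+h_l+\phi_\sigma(s)-\tfrac12s^2=\big[h_l-D_l(s)\big]+\big[\beta_\sigma+\pi_\sigma(s)\big]. \tag{10}$$

The definitions on adjacent bars agree at their common point, and other pairs of bars are disjoint by Lemma 3.1(a) below. For $y\in T$, let

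$$\hat y:=\big(y,\ g(y)+\tfrac12\|y\|^2\big),$$

so that $f(\hat y)=g(y)$. Finally, let $X_0$ be the closed convex hull of $\{\hat y\mid y\in T\}$.

Along a bar, the last coordinate of $\hat y$ is $\phi_\sigma$ plus an affine function. Since $\phi_\sigma$ is not affine and $T$ lies in no plane, the lifted tree lies in no hyperplane. It is also bounded, so $X_0$ is a convex body.

**Lemma 3.1.** *The following statements hold.*

(a) *Let $y$ and $z$ lie on distinct, nonadjacent bars whose words have a longest common prefix of length $i$. Then $\|y-z\|\ge187d_i$ and $|g(y)-g(z)|\le2300d_i^2$.*

(b) *$\|\hat y-\hat z\|\le3\|y-z\|$ for all $y,z\in T$.*

(c) *$1200d_l^2\le g(y)-\beta\le2300d_l^2$ for all $y\in B_\sigma$ and $\beta\in I_\sigma$.*

**Proof.** (a) A coordinate direction recurs at every third level, and $r_{l+3}+r_{l+6}+\dots=\frac{27}{37}r_l<\frac34r_l$. Therefore

$$\pm u_\sigma^T(z-c_\sigma)\ge r_l/4\quad\text{for }z\text{ on }B_{\sigma\pm}\text{ or one of its descendants}. \tag{11}$$

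If neither word is a prefix of the other, apply (11) to their common prefix. Otherwise, apply (11) to the prefix of length $i+1$ of the longer word, and note that the left-hand side vanishes on the bar of the shorter word. In both cases $\|y-z\|\ge r_{i+1}/4\ge187d_i$.

In (10), the first bracket lies in $[h_{l+1},h_l]$ and the second in $I_\sigma$. The intervals are nested, so $|g(y)-g(z)|\le h_i+2a_i\le 2300d_i^2$.

(b) On each bar, $g$ has Lipschitz constant $2d_0$. Using orthogonality for adjacent bars and (a) for the others, we obtain the Lipschitz constant $13d_0$ on $T$. Since $\|y\|\le2$ on $T$, the claim follows.

(c) By the above description of the brackets, $g(y)-\beta\in[h_{l+1}-2a_l,\ h_l+2a_l]$. Now use (8). □

### 3.2. Analysis of single steps

For $p,z\in T$, the linearization of $f$ at $\hat p$ takes the value

$$\Phi_p(z):=f(\hat p)+f'(\hat p)(\hat z-\hat p)=g(z)+\tfrac12\|z-p\|^2$$

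at $\hat z$. We first locate the minimizer of $\Phi_p$. A *move* on $B_\sigma$ with *margin* $\kappa$ is a pair $(p,p^+)$ of one of the following two types, with the same sign in $p$ and $p^+$:

- (M1) $p=c_\sigma\pm s_ju_\sigma$ and $p^+=c_\sigma\pm s_{j+1}u_\sigma$ with $1\le j<J$. Here $\kappa:=(s_{j+1}-s_j)/4$.
- (M2) $p=c_\sigma\pm su_\sigma$ and $p^+=c_\sigma\pm d_lu_\sigma$ with $2|\alpha_\sigma|<s\le d_l/4$. Here $\kappa:=s/2$.

In both cases $\|p^+-p\|\le d_l$ and $\kappa\le d_l/4$.

**Lemma 3.2.** *For every move,*

$$\Phi_p(z)-\Phi_p(p^+)\ge\tfrac\kappa2\|z-p^+\| \tag{12}$$

*holds for all $z\in T$, with one exception: if $p^+$ is an endpoint of $B_\sigma$, the child centred at $p^+$ is excluded.*

**Proof.** Write $d:=d_l$. We treat the plus sign. The minus sign is symmetric, since only bounds on $|\pi_\sigma|$ and $|\pi_\sigma'|$ are used. There are four possible positions of $z$.

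*The bar $B_\sigma$.* Let $s$ be the coordinate of $p$. Up to a constant, $\Phi_p(c_\sigma+s'u_\sigma)$ equals the convex function $\phi_\sigma(s')-ss'$.

For (M1), the slope just before $p^+$ is $-(s_j-s_{j-1})/2+\pi_\sigma'\le-\kappa$. The term $\pi_\sigma'$ occurs only for $j=1$, where both pieces have length $d$. The slope just after $p^+$, if $p^+$ is not an endpoint, is $(s_{j+1}-s_j)/2\ge\kappa$. For (M2), the slope before $p^+$ is $\alpha_\sigma-s\le-\kappa$, and the slope after it is at least $0.49d-s\ge\kappa$. Hence

$$\Phi_p(z)-\Phi_p(p^+)\ge\kappa\|z-p^+\|\quad\text{on }B_\sigma. \tag{13}$$

*A child centred at an endpoint $c\ne p^+$.* On the piece of $B_\sigma$ that ends at $c$, the function $\Phi_p$ increases towards $c$ with slope at least $d/2$. Thus $\Phi_p(c)-\Phi_p(p^+)\ge d^2/2$. Averaging this with (13) gives

$$\Phi_p(c)-\Phi_p(p^+)\ge\tfrac\kappa2\|c-p^+\|+\tfrac14d^2 .$$

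Let $z$ have coordinate $s'$ on the child, and put $d':=\frac34d$. By orthogonality and the slope bounds for $\phi_{\sigma\pm}$,

$$\Phi_p(z)-\Phi_p(c)=\phi_{\sigma\pm}(s')\ge-\frac{d'^2}{400}+\frac{d'}4(|s'|-d')\ge-\frac{d^2}4+\frac d8|s'| .$$

Adding the last two inequalities proves (12).

*The parent of $B_\sigma$.* Put $\tau:=\|z-c_\sigma\|$. On the parent, the first bracket in (10) is smallest at the endpoints. The second bracket has the same value at $z$ and $c_\sigma$ if $\tau\le d_{l-1}$. Otherwise its two values differ by at most $a_{l-1}\le\tau^2/100$. Therefore

$$\Phi_p(z)-\Phi_p(c_\sigma)=g(z)-g(c_\sigma)+\tfrac12\tau^2\ge\tfrac14\tau^2\ge\tfrac\kappa2\tau-\tfrac14\kappa^2 .$$

Adding (13) at the point $c_\sigma$ and using $\|c_\sigma-p^+\|\ge d\ge\kappa$ proves (12).

*Any other bar.* By (13), $\Phi_p(p^+)\le\Phi_p(p)=g(p)$. Lemma 3.1(a) gives $\|z-p\|\ge187d$ and

$$\Phi_p(z)-g(p)\ge\tfrac14\|z-p\|^2\ge d\,\|z-p^+\|.\qquad\square$$

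We now add the regularization. The *step from $x\in X_0$ with weight $\nu>0$* leads to the minimizer of

$$\big(f(x)-\beta+f'(x)(x'-x)\big)^2+\nu\|x'-x\|^2,\qquad x'\in X_0 .$$

Half the gradient of this function at a point $x^+$ is

$$\Lambda:=\rho\,\nabla f(x)+\nu(x^+-x),\qquad\text{where }\rho:=f(x)-\beta+f'(x)(x^+-x).$$

By the definition of $X_0$, a point $x^+\in X_0$ is the minimizer if

$$\Lambda^T(\hat z-x^+)\ge0\quad\text{for all }z\in T. \tag{14}$$

For a step from $\hat p$, put $R:=g(p)-\beta$. With one equation, Algorithm 2.1 uses $\nu=\mu R^2$. To leave room for further equations, we call $\nu$ *admissible* if

$$\nu=\mu R^2(1+\zeta)\quad\text{with }0\le\zeta\le\mu R .$$

We shall use the following consequence. If $\mu\le2(l+1)$, $0<R\le2300d_l^2$ and $\rho\ge1200d_l^2$, then $\mu R\le1$, and every admissible weight satisfies

$$\nu\le\tfrac14,\qquad\nu/\rho\le10^4\mu d_l^2=O(d_0^2). \tag{15}$$

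**Lemma 3.3.** *Let $\mu\le2(l+1)$ and $\beta\in I_\sigma$. Let $(p,p^+)$ be a move on $B_\sigma$ such that $p^+$ is not an endpoint, and assume $s\ge10^6\mu d_l^3$ in case (M2). Then the step from $\hat p$ with any admissible weight leads to $\hat p^+$. This remains true under small changes of the starting point and the weight, uniformly in $\beta\in I_\sigma$.*

**Proof.** Take $x^+:=\hat p^+$. Then $\rho\ge g(p^+)-\beta$, so (15) holds by Lemma 3.1(c). It implies $9\nu\|p^+-p\|\le\rho\kappa/4$ for both types of moves. Lemmas 3.2 and 3.1(b) now give

$$\Lambda^T(\hat z-\hat p^+)\ge\Big(\frac{\rho\kappa}2-9\nu\|p^+-p\|\Big)\|z-p^+\|\ge\frac{\rho\kappa}{12}\|\hat z-\hat p^+\|$$

for all $z\in T$. Hence (14) holds, and it continues to hold if $\Lambda$ changes by at most $\rho\kappa/12$. Since $\Lambda$ depends continuously on $(x,\nu,\beta)$, the last assertion follows. □

The next lemma describes what happens at a fork and is the central step of the argument. For $l\ge1$, let

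$$v_\sigma:=c_\sigma-d_{l-1}\Pi^{-1}u_\sigma$$

be the last node of the parent bar before $c_\sigma$.

**Lemma 3.4.** *Let $\theta_\sigma>0$ and $|\ln(\theta_\sigma/\mu)|\le10^{-7}$. Then there is an interval $Z_\sigma$, depending on $\mu$ and of length $O(\mu d_l^4)$, with the following property. For $\beta\in I_\sigma\setminus Z_\sigma$, the step from $\hat v_\sigma$ with any admissible weight leads to a point $\hat p$ with*

$$p=c_\sigma\pm su_\sigma,\qquad10^6\mu d_l^3\le s\le d_l/4,$$

*and $\beta\in I_{\sigma\pm}$ holds with the same sign.*

**Proof.** We omit the index $\sigma$ from $c,u,v,\alpha,\theta$ and write $d:=d_l$, $\bar d:=d_{l-1}$. Note that $\mu\le2l$. By (7) and (10), $g(v)=g(c)+\bar d^2$, so

$$R=h_l+\bar d^2+\beta_\sigma-\beta\in[2276d^2,\ 2290d^2].$$

We first minimize along one line. The central piece $E:=\{c+su\mid|s|\le d\}$ lifts to a segment of the line $\hat c+sw$, where $w:=(u,\ c^Tu+\alpha)$. Moreover,

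$$\hat c-\hat v=\big(\bar d\,\Pi^{-1}u,\ \ \bar d\,c^T\Pi^{-1}u-\tfrac32\bar d^2\big).$$

The numbers $c^Tu$ and $c^T\Pi^{-1}u$ are either both $1+O(d_0)$ or both $-1+O(d_0)$. Hence $\|w\|^2=2+O(d_0)$, and $P:=w^T(\hat c-\hat v)=\bar d\,(1+O(d_0))$. In particular, $|\ln(P/\bar d)|\le10^{-7}$.

On this line, the objective function is

$$(R-\tfrac12\bar d^2+\alpha s)^2+\nu\|\hat c-\hat v+sw\|^2 .$$

Put $\psi(\beta):=(R-\frac12\bar d^2)/R^2$. Then (9) says that $\alpha=-\theta\bar d/\psi(\beta_\sigma)$, and the minimizer is

$$s^*=\frac{\Gamma(\beta)-\zeta P}{\alpha^2/(\mu R^2)+(1+\zeta)\|w\|^2},\qquad\Gamma(\beta):=\bar d\,\frac{\theta\,\psi(\beta)}{\mu\,\psi(\beta_\sigma)}-P . \tag{16}$$

The denominator lies in $[1,3]$, and $0\le\zeta P\le10^4\mu d^3$.

Next we determine the sign of $s^*$. On $I_\sigma$,

$$(\ln\psi)'=\frac2R-\frac1{R-\bar d^2/2}\in\Big[\frac1{2400d^2},\ \frac1{2200d^2}\Big].$$

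Thus $|\ln(\psi(\beta)/\psi(\beta_\sigma))|\le10^{-5}$ on $I_\sigma$, which gives $|\Gamma|\le d/8$ and $\Gamma'\ge1/(3600d)$. If $|\beta-\beta_\sigma|\ge a_l/8$, the same logarithm has modulus at least $5\cdot10^{-7}$. This exceeds $|\ln(\theta/\mu)|+|\ln(P/\bar d)|$, so $\Gamma(\beta)$ then has the sign of $\beta-\beta_\sigma$. By (6),

$$\pm\Gamma(\beta)>0\quad\Longrightarrow\quad\beta\in I_{\sigma\pm}.$$

Let $Z_\sigma:=\{\beta\in I_\sigma\mid|\Gamma(\beta)|<10^7\mu d^3\}$. By the bound on $\Gamma'$, this is an interval of length $O(\mu d^4)$. For $\beta\notin Z_\sigma$, formula (16) shows that $s^*$ has the sign of $\Gamma(\beta)$ and that $10^6\mu d^3\le|s^*|\le d/4$.

It remains to verify (14) for $x^+=\hat p$, where $p:=c+s^*u$. By the choice of $s^*$, we have $\Lambda^T(\hat z'-\hat p)=0$ for all $z'\in E$. For each $z\in T$ there is a point $z'\in E$ with

$$\Phi_v(z)-\Phi_v(z')\ge\tfrac d6\|z-z'\| .$$

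Indeed, for $z\in B_\sigma$ take the nearest point of $E$, and use that $\Phi_v$ equals $\phi_\sigma$ plus a constant on $B_\sigma$. For all other $z$ take $z':=c$, and apply Lemma 3.2 to the move $(v,c)$ on the parent bar. Since $\|p-v\|\le2d$, we conclude from Lemma 3.1 and (15) that

$$\Lambda^T(\hat z-\hat p)=\Lambda^T(\hat z-\hat z')\ge\Big(\frac{\rho d}6-18\nu d\Big)\|z-z'\|\ge0.\qquad\square$$

### 3.3. Convergence of iterates

Let $m\ge1$ and $n\ge m+3$. We use

$$X:=X_0\times[-1,1]^{n-4},\qquad F(x):=\big(x_4-\tfrac12(x_1^2+x_2^2+x_3^2),\ x_5,\ \dots,\ x_{m+3}\big)^T. \tag{17}$$

Combining the last two lemmas gives our second main result.

**Theorem 3.5.** *Let $n\ge m+3$, let $F$ be the quadratic mapping in (17), and let $\varepsilon_k\to0$ be any sequence of positive numbers. Then there is a convex body $X\subset\mathbb R^n$ with the following property. For all $\mu>0$ and $\eta\in(0,1)$, there exist an open ball $U\subset X$, a box $W\subset\mathbb R^m$ with nonempty interior, and a measurable set $W'\subseteq W$ with $|W'|\ge(1-\eta)|W|$, such that for all $x^0\in U$ and $b\in W'$:*

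(a) *the sequence generated by Algorithm 2.1 converges to a solution of (1);*

(b) *$\|F(x^k)-b\|\ge\varepsilon_k$ and $\operatorname{dist}(x^k,X^*(b))\ge\varepsilon_k$ for all sufficiently large $k$.*

**Proof.** Choose $K_l$ so large that

$$\varepsilon_k\le d_{l+1}^2\quad\text{for all }k\ge J_l, \tag{18}$$

and define $X$ by (17). This set does not depend on $\mu$.

*Choice of the right-hand sides.* Given $\mu$, there are arbitrarily large $i$ with $|\ln(\theta^i/\mu)|\le10^{-7}$. Let $\sigma^0$ consist of $i$ minus signs and one plus sign. Lemma 3.4 applies to $\sigma^0$ and all its extensions. Let $Z$ be the union of the corresponding intervals $Z_\sigma$. Since $2(3/4)^4<1$,

$$|Z|=O\Big(\mu\sum_{j\ge0}2^jd_{i+1+j}^4\Big)=O(\mu d_{i+1}^4),\qquad\text{whereas}\quad|I_{\sigma^0}|=d_{i+1}^2/50 .$$

We fix $i$ so large that $|Z|\le\eta|I_{\sigma^0}|$. For a small $\delta>0$, put

$$W:=I_{\sigma^0}\times[-\delta,\delta]^{m-1},\qquad W':=(I_{\sigma^0}\setminus Z)\times[-\delta,\delta]^{m-1},$$

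and let $b\in W'$ and $\beta:=b_1$.

*Reduction to four variables.* Put $R_k:=F_1(x^k)-\beta$ and $\Omega_k:=\sum_{j=2}^m(x^k_{j+3}-b_j)^2$. Subproblem (2) separates. The first four coordinates perform the step of Section 3.2 with weight $\mu_k=\mu(R_k^2+\Omega_k)$. The differences $x^k_{j+3}-b_j$ are multiplied by $\mu_k/(1+\mu_k)$, and any remaining coordinates stay fixed. The weight is admissible if

$$\Omega_k\le\mu R_k^3. \tag{19}$$

In each step described by Lemma 3.3 or 3.4, both $R_k$ and $R_{k+1}$ lie in $[1200d_l^2,2300d_l^2]$, so $R_{k+1}\ge R_k/2$. Also $\Omega_{k+1}\le\Omega_k/16$ by (15). Hence these steps preserve (19).

*Choice of the starting points.* Let $p^0$ be the node preceding $v_{\sigma^0}$ on the parent bar of $B_{\sigma^0}$. This bar has level $i$, and $\mu\le2(i+1)$. So the last assertion of Lemma 3.3 applies to the move $(p^0,v_{\sigma^0})$. If $\delta$ is small and $x^0\in X$ is close to $(\hat p^0,0)$, then the first four coordinates of $x^1$ equal $\hat v_{\sigma^0}$, and (19) holds for $k=1$. Since $X$ is a convex body, these starting points contain an open ball $U$.

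*The trajectory.* Suppose that the first four coordinates of the iterate equal $\hat v_\sigma$, where $\sigma$ is $\sigma^0$ or an extension of it, and that $\beta\in I_\sigma$. By Lemma 3.4, the next iterate lies over $c_\sigma\pm su_\sigma$, and $\beta\in I_{\sigma\pm}$. By (9), we have $s\ge10^6\mu d_l^3>2|\alpha_\sigma|$. Lemma 3.3 therefore takes the iterates through the points over

$$c_\sigma\pm s_1u_\sigma,\quad c_\sigma\pm s_2u_\sigma,\quad\dots,\quad c_\sigma\pm s_{J-1}u_\sigma=v_{\sigma\pm}.$$

By induction, the method descends an infinite branch of the tree. It spends exactly $J_l$ iterations on its bar of level $l$, for each $l\ge i+1$.

The lengths of these bars are summable, so the first four coordinates converge by Lemma 3.1(b). We have $R_k\to0$ by Lemma 3.1(c), and $\Omega_k\to0$. This proves (a).

If $x^k$ lies over a bar of level $l+1\ge i+2$, then $k\ge J_l$. By (18), $\|F(x^k)-b\|\ge1200d_{l+1}^2\ge1200\varepsilon_k$. Since $F$ has Lipschitz constant $3$ on $X$, statement (b) follows. □

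Take, for instance, $\varepsilon_k=1/(k+1)$. Proposition 2.3 then shows that the error bound (3) fails at the limit for every $b\in W'$. Both conclusions of Theorem 2.8 are therefore false for every pair $(m,n)$ with $n\ge m+3$.

### 3.4. Globalized method

The very short steps used above may be rejected by Algorithm 2.2. Without them, all steps are accepted if $\gamma$ is close to one. The range below contains the value $\gamma=0.99995$ used for the experiments in [10].

**Theorem 3.6.** *Let $n\ge m+3$, and let $F$ and $X$ be given by (17) with $K_l=0$ for all $l$. For all $\mu>0$ and $\eta\in(0,1)$, there are sets $U$, $W$ and $W'$ as in Theorem 3.5 with the following property. If $\gamma\in[0.9999,1)$, $x^0\in U$ and $b\in W'$, then Algorithm 2.2 accepts every Levenberg–Marquardt step and converges to a solution, with*

$$\lim_{k\to\infty}\|F(x^k)-b\|^{1/k}=(9/16)^{1/1000}.$$

*In particular, neither the iterates nor their distances to $X^*(b)$ converge superlinearly.*

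**Proof.** Consider the trajectory from the proof of Theorem 3.5, whose description did not use (18). By (7) and (10), the value of $g$ decreases

- by at least $0.99d_l^2$ in a move of type (M1),
- by at least $(\frac{15}{32}-\frac1{400})d_l^2$ in a move of type (M2),
- by at least $d_l^2$ in the step of Lemma 3.4.

In each case $R_k\le2300d_l^2$, so $R_{k+1}\le(1-\frac1{5750})R_k$. The other residual components shrink at least by the factor $1/4$. Hence all steps with $k\ge1$ are accepted. By continuity, so is the first step, after $U$ has been taken closer to $(\hat p^0,0)$ and $\delta$ has been reduced if necessary.

Each level now takes exactly $1000$ iterations. Lemma 3.1(c) and (19) give the stated limit. The last assertion follows from $\|F(x^k)-b\|\le3\operatorname{dist}(x^k,X^*(b))$. □

## 4. Final remarks

For smooth equations over arbitrary closed convex sets, the error bound in the convergence theory of [10] can be dropped for almost all right-hand sides if and only if $n\le m+2$. This range includes all square and overdetermined systems. Beyond it, the local method has no guaranteed rate even for almost all pairs $(b,x^0)$, although a generic linear perturbation of $F$ restores the error bound (Proposition 2.9).

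The degree of $F$ in the example is as small as possible. If $F$ is affine, then $S(b)\ne\emptyset$ forces $b$ to lie on the boundary of the convex set $F(X)$, which is a null set. The set $X$ cannot be semialgebraic either, in view of [9].

The example assumes exact arithmetic and uses the rule $\mu_k=\mu\|F(x^k)-b\|^2$ to steer the iterates. We have not treated other regularization rules or the projected method of [10, Section 3]. It also remains open whether Theorem 3.6 extends to all $\gamma\in(0,1)$, and whether the globalized method can converge to a solution sublinearly for a set of data of positive measure.
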